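\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\tr}{^{\top}}

\begin{document}

\title{The Price of Convex Regularization in Thresholded Parameter Space without a Tight Bound on Model Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan and Lv (2013) compared the Lasso with concave methods in a space where every nonzero coefficient has magnitude at least $\tau$, and their upper bounds suggest a phase transition in the dimensionality. We study whether the losses themselves undergo one. We consider global minimizers in the Gaussian linear model, with a diverging number $s$ of signals of size at least $2\tau$, with $p$ between $n^{1+a_0}$ and $\exp\{O(n^a)\}$, and with $T=n\tau^2/\{\sigma^2\log(p/n)\}$ diverging no faster than $\log p$. Under the bound on model size used by Fan and Lv, retuning the Lasso removes the transition. When that bound is dropped or sufficiently loosened, a transition appears and is governed by $\Delta=\log(p/n)/(T\log^2T)$. For every convex penalty and every design satisfying the robust spark condition, the worst-case estimation or prediction loss is asymptotically at least $(1+c_*\Delta)s\sigma^2/n$, where $c_*>0$ is absolute. For Gaussian designs the best possible factor is exactly $1+\Delta$, and the Lasso attains it. With the threshold recommended by Fan and Lv, the transition occurs at $\log p\asymp(\log n)(\log\log n)^2$. For Gaussian designs and signals of order $\tau$, we also find the exact losses of optimally tuned bridge and ridge penalties.
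\end{abstract}

\textit{Running title}: The Price of Convex Regularization

\section{Introduction}\label{sec:intro}

A convex penalty that is steep enough to suppress noise covariates also shrinks large coefficients. This is the source of the bias of the Lasso (Tibshirani, 1996), and it motivated penalties that flatten out, such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). Fan and Lv (2013) compared the two classes on a thresholded parameter space. In that space nonzero coefficients have magnitude at least $\tau$, and the model size is less than half the robust spark of the design. For squared losses they obtained the rate $s(\log p)/n$ for the Lasso and $s(\log n)/n$ for penalties that flatten out. They concluded that the methods are equivalent when $p$ is polynomial in $n$, and that the Lasso is slower when $p$ is exponential.

That conclusion compares two upper bounds at one value of the regularization parameter. Since the threshold already removes noise covariates, a much weaker convex penalty might do as well as any concave one. To decide this we need a lower bound that covers all tunings and all convex penalties. Fan and Lv also left open what happens for the bridge penalty (Frank and Friedman, 1993) and the $L_2$-penalty.

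Much is known when there is no threshold. The closest work is Bellec (2018). He bounded the loss of estimators with seminorm penalties from below by a noise barrier and a large signal bias, and found a minimal penalty for the Lasso analogous to that of Birg\'e and Massart (2007). On nearly orthogonal designs the Lasso loses about $2\sigma^2s\log(p/s)/n$ even for strong signals, whereas $s\sigma^2/n$ is attainable (Ndaoud, 2020). Celentano and Montanari (2022) and Tan, Yang and Rush (2026) studied barriers for convex penalties under random designs with $p$ proportional to $n$. Pathak and Ma (2024) constructed designs on which no tuning makes the Lasso optimal. All these lower bounds concern convex programs. They do not carry over to the thresholded space, where a small coefficient cannot be introduced to fit the noise.

We show that the answer depends on the bound $K$ on model size. With the bound of Fan and Lv, no penalty is needed at all, so the gap between the two classes comes from the tuning. That bound, however, involves the robust spark, and even the ordinary spark is NP-hard to compute (Tillmann and Pfetsch, 2014). The algorithm they describe enforces only the threshold. When $K$ is absent or loose, many large coefficients can nearly cancel and leave a remainder that fits the noise. We prove that this happens on every design satisfying the robust spark condition, and we deduce a lower bound for every convex penalty, separable or not. For Gaussian designs we find the exact constant, the optimal penalty, and the critical value of $K$. The transition then lies at
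\[
\tau\asymp\frac{\sigma\log p}{\sqrt n\,\log\log p},
\]
well above the noise level $\sigma\sqrt{(\log p)/n}$.

Our argument follows Bellec's division into overfitting and large signal bias. The main new ingredient is Lemma~\ref{lem:fit}, a Sudakov-type minoration for linear combinations whose coefficients are not allowed to be small.

Section~\ref{sec:setup} describes the setting, Section~\ref{sec:main} presents the results, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Regularization with a threshold and a bound on model size}\label{sec:setup}

We work with the linear model
\[
y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\]
where $\sigma>0$ is fixed and each column of the $n\times p$ matrix $X$ has $L_2$-norm $n^{1/2}$. This is a special case of the generalized linear model of Fan and Lv (2013). Collinearity is measured as in Zheng, Fan and Lv (2014).

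\begin{definition}[Robust spark]
For $c\in(0,1)$, the robust spark $\kappa_c$ is the least value of $\|v\|_0$ among vectors $v$ with $n^{-1/2}\|Xv\|_2<c\|v\|_2$.
\end{definition}

We treat the threshold and the bound on model size as separate parameters and set
\[
\cT_{\tau,K}=\{\beta\in\R^p:\ \|\beta\|_0\le K,\ |\beta_j|\ge\tau\text{ for all }j\in\supp(\beta)\}.
\]
The space $\mathcal B_{\tau,c}$ of Fan and Lv has $K$ equal to the largest integer below $\kappa_c/2$. The choice $K=p$ imposes only the threshold. For a penalty $h:\R^p\to\R$, let $\hb$ be a global minimizer over $\cT_{\tau,K}$ of
\[
Q(\beta)=(2n)^{-1}\|y-X\beta\|_2^2+h(\beta).
\]
If there is no minimizer, all losses are defined to be infinite. The true vector ranges over
\[
\Theta=\{\beta\in\R^p:\ \|\beta\|_0=s,\ |\beta_j|\ge2\tau\text{ for all }j\in\supp(\beta)\},
\]
which is the signal strength assumed in Theorem 2 of Fan and Lv. We write $S=\supp(\beta_0)$. The oracle estimator $\hb^*$ is the least-squares estimator on $S$. Since their oracle inequalities control estimation and prediction together, we use
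\[
\Loss(\hb)=\max\big\{\|\hb-\beta_0\|_2^2,\ n^{-1}\|X(\hb-\beta_0)\|_2^2\big\}.
\]

\section{The price of convex regularization}\label{sec:main}

\subsection{Technical conditions}

Define
\begin{equation}\label{eq:def}
L=\log\frac pn,\qquad T=\frac{n\tau^2}{\sigma^2L},\qquad
k_*=\frac{n\log T}{2L},\qquad \lambda_*=\frac{\sigma^2}{2\tau k_*},\qquad
\Delta=\frac{n\lambda_*^2}{\sigma^2}=\frac{L}{T\log^2T}.
\end{equation}
For a Gaussian design, $k_*$ will be the number of coefficients of size $\tau$ needed to fit the noise. Such a fit lowers the quadratic part of $Q$ by $\sigma^2/2$, and $\lambda_*$ is the level of the $L_1$-penalty that offsets this gain.

\begin{condition}[Dimensionality]\label{c1}
There are constants $a_0>0$ and $a\in(0,1)$ with $p\ge n^{1+a_0}$ and $\log p=O(n^a)$.
\end{condition}

\begin{condition}[Threshold]\label{c2}
$T\to\infty$ and $T=O(L)$.
\end{condition}

\begin{condition}[Sparsity]\label{c3}
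$s\to\infty$ and $s\log p=o(n)$.
\end{condition}

\begin{condition}[Design]\label{c4}
$\kappa_c>2s$ for some constant $c\in(0,1)$.
\end{condition}

Condition~\ref{c1} gives $L\asymp\log p$. Thus $T\to\infty$ is the requirement of Fan and Lv that $\tau$ dominate $\sqrt{(\log p)/n}$. The restriction $T=O(L)$ leaves room on both sides of the transition $\Delta\asymp1$, which is at $T\asymp L/\log^2L$. Their recommended threshold
\begin{equation}\label{eq:FL}
\tau=c_6(\log n)^{1/2}\sqrt{(\log p)/n}
\end{equation}
has $T\asymp\log n$ and satisfies Condition~\ref{c2}. Condition~\ref{c4} is their condition on the design. It implies that $\Loss(\hb^*)=O_P(s\sigma^2/n)$.

We first record a benchmark. It is a routine variant of known results on global minimizers (Zhang and Zhang, 2012; Zheng, Fan and Lv, 2014).

\begin{proposition}[Oracle benchmark]\label{prop:oracle}
Assume Conditions \ref{c1}--\ref{c4}, $\beta_0\in\Theta$ and $K\ge s$. Then $\hb^*$ is the unique global minimizer with probability tending to one in each of the following cases:
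\begin{itemize}
\item[\emph{(a)}] $K<\kappa_c/2$ and $h=0$;
\item[\emph{(b)}] $h(\beta)=\mu\|\beta\|_0$ on $\cT_{\tau,K}$, where $\mu\ge25c^{-2}\sigma^2(\log p)/n$ and $\mu=o(\tau^2)$.
\end{itemize}
\end{proposition}

Part (b) covers SCAD and MCP with a fixed shape parameter and $\lambda=c_0\sqrt{(\log p)/n}$ for a large constant $c_0$, since these penalties are constant on $[\tau,\infty)$. They need no bound on model size. Part (a) shows that in $\mathcal B_{\tau,c}$ with $c$ fixed, the Lasso with $\lambda=0$ is already the oracle estimator. A lower bound that separates the two classes for all tunings therefore requires a larger $K$.

\subsection{Lower bounds for every design}

In this subsection $X$ is deterministic and
\begin{equation}\label{eq:cap}
K\ge s+64\,\mathrm{rank}(X)\,(\log T)/L .
\end{equation}
The right-hand side is $o(n)$, so both $K=p$ and $K=\lfloor n/2\rfloor$ qualify.

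\begin{theorem}[All convex penalties]\label{thm:all}
There is an absolute constant $c_*>0$ such that under Conditions \ref{c1}--\ref{c4} and \eqref{eq:cap}, for every $\epsilon>0$,
\[
\inf_h\ \sup_{\beta_0\in\Theta}\ P\Big\{\Loss(\hb)\ge(1-\epsilon)(1+c_*\Delta)\frac{s\sigma^2}{n}\Big\}\to1 .
\]
The infimum is over all convex $h:\R^p\to\R$ and all measurable choices of the global minimizer. The penalty may depend on $X$, $s$, $\sigma$ and $\tau$, but not on $y$.
\end{theorem}

So when $\Delta\to\infty$, no convex penalty attains the oracle rate in both losses, however the design is chosen. The theorem needs no upper bound on sparse eigenvalues, and $c_*$ does not depend on $c$.

The unfavorable signal in Theorem~\ref{thm:all} depends on $h$ and may be very large. For separable penalties, a bound of the same order holds at individual signals, even if the penalty is chosen with knowledge of $y$ and $\beta_0$.

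\begin{theorem}[Separable penalties chosen in hindsight]\label{thm:sep}
Assume Conditions \ref{c1}--\ref{c4}, \eqref{eq:cap} and $\Delta\to\infty$. Let $\beta_0\in\Theta$ satisfy $\min_{j\in S}|\beta_{0,j}|\ge18\tau$, and let $n^{-1/2}X_S$ have operator norm at most a constant $B\geq 1$. Then with probability tending to one,
\[
\Loss(\hb)\ge\frac{c_*\Delta}{64B^2}\,\frac{s\sigma^2}{n}
\]
simultaneously for all penalties $h(\beta)=\sum_j\psi(|\beta_j|)$ with $\psi:[0,\infty)\to[0,\infty)$ convex and $\psi(0)=0$, and for all their global minimizers.
\end{theorem}

This covers the Lasso, ridge and elastic net penalties with any data-driven tuning.

\subsection{Exact losses for Gaussian designs}

We call $X$ a \emph{Gaussian design} if it is obtained by rescaling the columns of a matrix of independent $N(0,1)$ entries, independent of $\varepsilon$.

\begin{theorem}[Exact price of convexity]\label{thm:gauss}
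Assume Conditions \ref{c1}--\ref{c3}, let $X$ be a Gaussian design, and fix $\epsilon,\epsilon_0\in(0,1)$. The following hold conditionally on $X$, outside a set of designs whose probability tends to zero.
\begin{itemize}
\item[\emph{(a)}] \emph{(Lower bound).} If $K\ge(1+\epsilon_0)k_*$, then with the infimum as in Theorem~\ref{thm:all},
\[
\inf_h\ \sup_{\beta_0\in\Theta}\ P\Big\{\|\hb-\beta_0\|_2^2\ge(1-\epsilon)(1+\Delta)\frac{s\sigma^2}{n}\Big\}\to1 .
\]
\item[\emph{(b)}] \emph{(Lasso).} If $K\ge s$ and $h(\beta)=\lambda\|\beta\|_1$ with $(1+\epsilon)\lambda_*\le\lambda=O\{\sqrt{(\log p)/n}\}$, then uniformly in $\beta_0\in\Theta$, both $\|\hb-\beta_0\|_2^2$ and $n^{-1}\|X(\hb-\beta_0)\|_2^2$ equal
\[
\{1+o_P(1)\}\,s\,(\sigma^2/n+\lambda^2).
\]
\item[\emph{(c)}] \emph{(Critical model size).} If $s\le K\le(1-\epsilon_0)k_*$ and $h=0$, then $P(\hb=\hb^*)\to1$ uniformly in $\beta_0\in\Theta$.
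\end{itemize}
\end{theorem}

Since $s(\sigma^2/n+\lambda_*^2)=(1+\Delta)s\sigma^2/n$, parts (a) and (b) match as $\epsilon\to0$. When $K\ge(1+\epsilon_0)k_*$, the Lasso tuned just above $\lambda_*$ is therefore asymptotically minimax among all convex penalties. This level is smaller than the universal one by a factor of order $\sqrt T\log T$. Part (c) shows that the requirement on $K$ in (a) is sharp, including its constant, whenever $\Delta$ stays away from zero.

Next consider the penalties
\begin{equation}\label{eq:Lq}
h_{q,\lambda}(\beta)=\lambda\tau^{1-q}\sum_{j=1}^p|\beta_j|^q,\qquad q>0 .
\end{equation}

\begin{theorem}[Bridge, Lasso and ridge]\label{thm:Lq}
Assume Conditions \ref{c1}--\ref{c3}, let $X$ be a Gaussian design, and let $K\ge(1+\epsilon_0)k_*$ for a fixed $\epsilon_0>0$. Fix $q>0$ and let $\beta_0\in\Theta$ be deterministic. If $q\ne1$, assume also that $\|\beta_0\|_\infty\le B\tau$ for a constant $B$. Then
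\[
\inf_{\lambda\ge0}\|\hb-\beta_0\|_2^2=\{1+o_P(1)\}\,\frac{\sigma^2}{n}\Big(s+q^2\Delta\sum_{j\in S}|\beta_{0,j}/\tau|^{2q-2}\Big),
\]
where the infimum also runs over all global minimizers for the penalty $h_{q,\lambda}$.
\end{theorem}

In this setting the ridge penalty has the same transition as the Lasso, a possibility raised by Fan and Lv. So does the concave bridge penalty with $0<q<1$. Concavity alone does not remove the price, whereas being constant beyond $\tau$ at a suitable level does.

\subsection{The phase diagram}

Table~\ref{tab} collects the results for Gaussian designs. For the threshold \eqref{eq:FL}, the definitions in \eqref{eq:def} give
\[
\frac{\log p}{(\log n)(\log\log n)^2}\to\gamma\in[0,\infty]
\quad\Longrightarrow\quad
1+\Delta\to1+\gamma\sigma^2/c_6^2 .
\]
For polynomial $p$, and somewhat beyond, the tuned Lasso thus matches the oracle loss with constant one. For $\log p\asymp n^a$ we have $\Delta=(\log p)^{1-o(1)}$. In that case, by Theorem~\ref{thm:all} and under \eqref{eq:cap}, no convex penalty on any design satisfying Condition~\ref{c4} improves the factor $\log p$ by more than order $(\log n)(\log\log n)^2$.

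\begin{table}[ht]
\centering
\caption{Asymptotic worst-case ratio of $\|\hb-\beta_0\|_2^2$ to $s\sigma^2/n$ for Gaussian designs}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Penalty & Model size & Ratio\\
\hline
SCAD or MCP, $\lambda=c_0\sqrt{(\log p)/n}$, $c_0$ large & $K\ge s$ & $1$\\
Lasso, same $\lambda$ & $K\ge s$ & $c_0^2\sigma^{-2}\log p$\\
None & $s\le K\le(1-\epsilon_0)k_*$ & $1$\\
Best convex penalty & $K\ge(1+\epsilon_0)k_*$ & $1+\Delta$\\
\hline
\end{tabular}
\end{table}

\section{Discussions}\label{sec:disc}

A threshold reduces the bias of convex regularization. On Gaussian designs with a loose bound on model size, it makes that bias negligible exactly when $\Delta\to0$. The qualitative picture drawn by Fan and Lv is therefore correct for optimally tuned methods, provided their bound on model size is relaxed. This can be done within their own family of spaces. By Lemma~\ref{lem:gauss}(b), for a Gaussian design the space $\mathcal B_{\tau,c}$ has $K\ge(1+\epsilon_0)k_*$ for some $\epsilon_0>0$ as soon as $c=T^{-\vartheta}$ with $\vartheta>1$ fixed.

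Our lower bounds concern global minimizers. A local algorithm may never visit the overfitted models that drive them, and we make no claim about its output. We have treated only Gaussian errors. The constant $c_*$ given by the proof is very small. Theorem~\ref{thm:gauss} shows that the best constant is at most one, and we do not know whether it equals one.

\appendix

\section{Technical preliminaries}

By rescaling we take $\sigma=1$. Put $A=n^{-1/2}X$, with unit columns $a_j$, and $z=n^{-1/2}\varepsilon$. We write $\|\cdot\|$ for the Euclidean norm, $x_S$ for $x$ with its entries outside $S$ set to zero, and $P_\alpha$ for the projection onto the span of $\{a_j:j\in\alpha\}$. The constant $C$ may change between occurrences, and $n$ is always large enough. Define the gain
\[
G(v)=z\tr Av-\tfrac12\|Av\|^2=\tfrac12\|z\|^2-\tfrac12\|z-Av\|^2 ,
\]
so that $Q(\beta)=\frac12\|z\|^2-G(\beta-\beta_0)+h(\beta)$. Let
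\[
\delta=\hb-\beta_0,\qquad \zeta=(A\tr z)_S,\qquad \lambda_0=2\sqrt{(\log p)/n},\qquad R_*=s(n^{-1}+\lambda_*^2).
\]
Note that $E\|\zeta\|^2=s/n$. We have $\lambda_*=\tau/(T\log T)$ and $n\tau\lambda_*=L/\log T\to\infty$. Hence Conditions \ref{c1}--\ref{c3} give
\begin{equation}\label{eq:scales}
R_*=o(s\tau\lambda_*),\quad \tau\lambda_*=o(\lambda_0^2),\quad \lambda_0^2\asymp\tau^2/T,\quad s\lambda_0^2\to0,\quad s=o(k_*),\quad k_*=o(n).
\end{equation}

Let $\cE$ be the event on which $|\|z\|^2-1|\le n^{-1/4}$, $\|A\tr z\|_\infty\le\lambda_0$, $\|P_Sz\|^2\le2s/n$, and
\[
\|(P_{S\cup\alpha}-P_S)z\|^2\le2|\alpha\setminus S|\lambda_0^2\quad\text{for all }\alpha\subset\{1,\dots,p\}.
\]
Gaussian tails, the bound $P(\chi^2_f\ge2f+3x)\le e^{-x}$ with $x=2f\log p$, and union bounds give $P(\cE)\to1$, uniformly in $X$ and $S$.

We record two consequences of $\cE$. First, the nonzero entries of $\delta$ outside $S$ have magnitude at least $\tau$, so
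\begin{equation}\label{eq:off}
\|\delta_{S^c}\|_0\le\|\delta\|^2/\tau^2,\qquad |z\tr A\delta-\zeta\tr\delta|\le(\lambda_0/\tau)\|\delta\|^2 .
\end{equation}
Second, under Condition~\ref{c4}, every nonzero $v\in\cT_{\tau,p}$ with $G(v)\ge0$ satisfies
\begin{equation}\label{eq:big}
\|Av\|^2\le2\lambda_0\|v\|_1,\qquad \|v\|_1\ge2s\tau .
\end{equation}
The first bound follows from $G(v)\ge0$. If $\|v\|_0\le2s$, then $\|Av\|^2\ge c^2\tau\|v\|_1$, which contradicts it. This gives the second bound.

We use the following standard results, in which $g$ is a standard Gaussian vector.
\begin{itemize}
\item[(F1)] \emph{Sudakov minoration and concentration} (Ledoux and Talagrand, 1991). There is an absolute $c_S\in(0,1)$ such that $E\max_ig\tr x_i\ge2c_S\rho\sqrt{\log N}$ whenever $x_1,\dots,x_N$ have pairwise distances at least $\rho/2$. If $F$ is $\rho$-Lipschitz, each tail of $F(g)-EF(g)$ beyond $x>0$ has probability at most $e^{-x^2/(2\rho^2)}$.
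\item[(F2)] \emph{Anderson's inequality} (Anderson, 1955). For each $x$, $\|g+x\|$ is stochastically at least $\|g\|$.
\item[(F3)] \emph{Singular values} (Davidson and Szarek, 2001). For $k\le n$, all singular values of an $n\times k$ matrix of independent $N(0,1/n)$ entries are within $\sqrt{k/n}+x$ of one, with probability at least $1-2e^{-nx^2/2}$.
\item[(F4)] \emph{Recession function} (Rockafellar, 1970, Theorem 8.5). For convex $h:\R^p\to\R$, the quotient $\{h(x+tu)-h(x)\}/t$ is nondecreasing in $t>0$. Its limit $h_\infty(u)\in(-\infty,\infty]$ as $t\to\infty$ does not depend on $x$. The function $h_\infty$ is convex, positively homogeneous and lower semicontinuous.
\end{itemize}

\section{Proofs of main results}

\subsection{Proof of Proposition~\ref{prop:oracle}}

Each coordinate of $\hb^*$ has variance at most $1/(nc^2)$. So with probability tending to one, $\cE$ holds and $\|\hb^*-\beta_0\|_\infty\le\lambda_0/c<\tau$, whence $\hb^*\in\cT_{\tau,K}$. Let $\beta\ne\hb^*$ be feasible with support $\alpha$. Put $x=\beta-\hb^*$, $f=|\alpha\setminus S|$ and $m=|S\setminus\alpha|$, so that $\|x\|^2\ge(f+m)\tau^2$. Taking $\mu=0$ in case (a), we have
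\begin{align}
Q(\beta)-Q(\hb^*)&=\tfrac12\|Ax\|^2-z\tr(P_{S\cup\alpha}-P_S)Ax+\mu(f-m)\notag\\
&\ge\tfrac14\|Ax\|^2-2f\lambda_0^2+\mu(f-m).\label{eq:orc}
\end{align}
Since $\lambda_0^2+\mu=o(\tau^2)$, this is positive whenever $\|Ax\|^2\ge c^2\|x\|^2/2$. That inequality holds in case (a), and in case (b) when $f\le s$.

Suppose next that $s<f\le(1+c^2/2)s$. Averaging $\|Ax_I\|^2\ge c^2\|x_I\|^2$ over all subsets $I\subset S\cup\alpha$ of size $2s$ gives
\[
\|Ax\|^2\ge\Big\{1-(1-c^2)\frac{s+f-1}{2s-1}\Big\}\|x\|^2\ge\frac{c^2}2\|x\|^2 .
\]
Finally, if $f>(1+c^2/2)s$, then $f-m\ge c^2f/3$. In case (b) we have $\mu>6\lambda_0^2/c^2$, so \eqref{eq:orc} is again positive. \qed

\subsection{Lemma~\ref{lem:fit} and its proof}

\begin{lemma}[Fitting noise with large coefficients]\label{lem:fit}
There is an absolute constant $\theta_*\in(0,1)$ with the following property. Assume Conditions \ref{c1}--\ref{c4}, let $d=\mathrm{rank}(X)$, and let $S$ be any set of $s$ indices. With probability tending to one there is a vector $v\ne0$ that vanishes on $S$, whose nonzero entries have magnitude in $[\tau,17\tau]$, and that satisfies
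\[
\|v\|_0\le64d(\log T)/L,\qquad G(v)\ge\theta_*\lambda_*\|v\|_1,\qquad \|Av\|^2\le2G(v).
\]
\end{lemma}

The idea is to fit the noise with small coefficients, and then lift them over the threshold by adding a vector that $A$ nearly annihilates. The difficulty is to find one model size at which both steps are possible.

\begin{proof}
Let $\eta=c_S/3600$ and $r=\eta/\sqrt{T\log T}$. All index sets below are subsets of $S^c$. For each such set $I$, fix a vector $\xi_I$ with entries $\pm1$ on $I$ and zero elsewhere such that $\|A\xi_I\|^2\le|I|$. One exists because random signs give equality in expectation.

Call a set $I$ of size $m$ \emph{cancellable} if there is $w_I\in\{0,\pm1,\pm2\}^p$, vanishing on $S$, with
\[
I\subset\supp(w_I),\qquad \|w_I\|_1\le4m,\qquad \|Aw_I\|\le3r\sqrt m .
\]
Let $E_m=\{A\xi_I: I\text{ cancellable},\ |I|=m\}$. Write $N(E,\rho)$ for the least number of closed balls of radius $\rho$, centered in $E$, that cover $E$. Let $m_0$ be the least element of $\{1,2,4,\dots\}$ with $m_0\ge8d(\log T)/L$. Then $m_0\le n/2$.

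\medskip\noindent\textbf{A size with many cancellable sets:}
We claim that some $m\in\{1,2,4,\dots\}$ with $m<m_0$ satisfies
\begin{equation}\label{eq:claim}
N(E_m,r\sqrt m)>e^{mL/8}.
\end{equation}
Suppose not. Let $J$ be a uniformly random subset of $S^c$ of size $m_0$. It contains any $k$ given indices with probability at most $\{m_0/(p-s)\}^k\le e^{-kL}$. Hence, for every fixed set $I$ of size $m$,
\begin{equation}\label{eq:spread}
P(|J\cap I|\ge m/2)\le2^me^{-mL/2}\le e^{-mL/4}.
\end{equation}

For $m=m_0,m_0/2,\dots,1$ we construct an event $\Omega_m$ and, on it, a random set $J_m\subset J$ of size $m$ with the following property. The possible values of $A\xi_{J_m}$ can be partitioned into at most $e^{mL/8}$ cells of diameter at most $2r\sqrt m$.

For $m=m_0$, take $J_m=J$ and let $\Omega_m$ be the sure event. The vectors $A\xi_J$ lie in a $d$-dimensional ball of radius $\sqrt{m_0}$. By the volume bound, $(3/r)^d\le T^d\le e^{m_0L/8}$ cells suffice.

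Given the construction at level $m$, call a cell heavy if the probability that $\Omega_m$ occurs and $A\xi_{J_m}$ lies in that cell exceeds $e^{-mL/4}$. Let $\Omega_m'\subset\Omega_m$ be the event that $A\xi_{J_m}$ lies in a heavy cell. Then
\[
P(\Omega_m\setminus\Omega_m')\le e^{-mL/8}.
\]
Let $I$ be a value taken by $J_m$ on $\Omega_m'$. Since $J_m\subset J$, inequality \eqref{eq:spread} shows that $J_m$ takes some value $I'$ with $|I\cap I'|<m/2$ and with $A\xi_{I'}$ in the same cell as $A\xi_I$.

If $m\ge2$, put $\Omega_{m/2}=\Omega_m'$, and when $J_m=I$ let $J_{m/2}$ consist of $m/2$ elements of $I\setminus I'$. This set is cancellable. Indeed, $w=\xi_I-\xi_{I'}$ is nonzero on it, $\|w\|_1\le2m$, and $\|Aw\|\le2r\sqrt m\le3r\sqrt{m/2}$. Thus $A\xi_{J_{m/2}}\in E_{m/2}$, and the assumed failure of \eqref{eq:claim} supplies the cells at level $m/2$.

At the last level, $P(\Omega_1')\ge1-\sum_{m\ge1}e^{-mL/8}>0$. The sets $I$ and $I'$ are then distinct singletons, so $\|a_i\pm a_j\|\le2r$ for some $i\ne j$ and some sign. Since $r\to0$, this contradicts Condition~\ref{c4} and proves the claim.

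\medskip\noindent\textbf{Localization:}
Fix $m$ as in \eqref{eq:claim}, and note that $m<8d(\log T)/L$. Put
\[
H=\frac{mL}{8\log T}\to\infty,\qquad \rho_i=2^{1-i}\sqrt m,\qquad i_*=\lceil\log_2(2/r)\rceil\le\log T .
\]
We have $N(E_m,\rho_0)=1$ and $N(E_m,\rho_{i_*})>e^{mL/8}$. Hence $N(E_m,\rho/2)\ge e^HN(E_m,\rho)$ for some $\rho=\rho_i$ with $i<i_*$, and this $\rho$ exceeds $r\sqrt m$.

In each ball of a minimal $\rho$-cover, take a maximal subset of $E_m$ with pairwise distances above $\rho/2$. Together these points are the centers of a $\rho/2$-cover. So one ball, with center $A\xi_{I_0}$ say, contains at least $e^H$ of them. Apply (F1) with $g=\sqrt n\,z$ to these points minus the center. With probability at least $1-e^{-c_S^2H/2}$ there is a cancellable set $I_1$ of size $m$ such that $u=\xi_{I_1}-\xi_{I_0}$ satisfies
\[
\|Au\|\le\rho,\qquad g\tr Au\ge c_S\rho\sqrt H .
\]

\medskip\noindent\textbf{Lifting over the threshold:}
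Let $W=\pm(w_{I_1}+3w_{I_0})$, with the sign chosen so that $g\tr AW\ge0$. The entries of $W$ are integers of magnitude at most $8$. They are nonzero on $I_0\cup I_1$ because $\|w_{I_1}\|_\infty\le2$. Moreover $\|W\|_0\le8m$, $\|W\|_1\le16m$ and $\|AW\|\le12r\sqrt m$. Put
\[
t=\sqrt n\,\tau=\sqrt{TL},\qquad \gamma=\eta\sqrt H/\rho,\qquad V=\gamma u+(t+2\gamma)W,\qquad v=V/\sqrt n .
\]
Since $tr\sqrt m=\eta\sqrt{8H}$ and $\rho>r\sqrt m$, we have $\gamma\le t/2$. Also $\|u\|_\infty\le2$ and $\supp(u)\subset\supp(W)$. Hence $V$ has the same support as $W$, its nonzero entries have magnitude in $[t,17t]$, and $\|V\|_1\le33mt$. Further,
\[
g\tr AV\ge c_S\eta H,\qquad \|AV\|\le25\gamma\rho+12tr\sqrt m\le60\eta\sqrt H .
\]
By the choice of $\eta$, $\|AV\|^2\le c_S\eta H$. Therefore $nG(v)\ge c_S\eta H/2\ge n\|Av\|^2/2$, and
\[
\frac{G(v)}{\|v\|_1}\ge\frac{c_S\eta H}{66\sqrt n\,mt}=\frac{c_S\eta}{528}\,\lambda_* .
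\]
The lemma follows with $\theta_*=c_S\eta/528$.
\end{proof}

\subsection{Lemma~\ref{lem:red} and its proof}

\begin{lemma}[Overfitting or bias]\label{lem:red}
Assume Conditions \ref{c1}--\ref{c4}, and fix $\theta\in(0,1]$ and a set $S_0$ of $s$ indices. Suppose that with probability tending to one there is a nonzero $v\in\cT_{\tau,K-s}$, vanishing on $S_0$, with $G(v)\ge\theta\lambda_*\|v\|_1$. Then the conclusion of Theorem~\ref{thm:all} holds with $\theta^2$ in place of $c_*$.
\end{lemma}

\begin{proof}
Take any sequence of penalties and measurable choices of minimizer. Fix $\epsilon\in(0,1/2)$, let $\ell=\theta\lambda_*$, and define
\[
\Lambda=\sup\{h_\infty(u)/\|Au\|:\ 0<\|u\|_0\le s\}.
\]
We have $\Lambda\in[0,\infty]$ because $h_\infty(u)+h_\infty(-u)\ge0$. We treat separately the values of $n$ in each of two cases.

\medskip\noindent\textbf{Overfitting, when $\Lambda<(1-\epsilon)\sqrt s\,\ell$:}
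We use Maurey's sampling argument (Pisier, 1981). Given $x\ne0$, draw $j_1,\dots,j_s$ independently with probabilities $|x_j|/\|x\|_1$. With $e_j$ the coordinate vectors, put
\[
\tilde x=s^{-1}\|x\|_1\sum_{i=1}^s\sgn(x_{j_i})e_{j_i}.
\]
Then $0<\|\tilde x\|_0\le s$, $E\tilde x=x$, and $E\|A\tilde x\|^2\le\|Ax\|^2+\|x\|_1^2/s$. Jensen's inequality gives
\begin{equation}\label{eq:maurey}
h_\infty(x)\le\Lambda\big(\|Ax\|+\|x\|_1/\sqrt s\big).
\end{equation}

Take any $\beta_0\in\Theta$ with support $S_0$. Suppose that $\cE$ holds, that $v$ exists, and that $\Loss(\hb)\le R_*$. By \eqref{eq:scales} and \eqref{eq:off}, $\|\delta\|_0\le2s$. Hence
\[
\|A\delta\|+\|\delta\|_1/\sqrt s\le3\sqrt{R_*}=o(\sqrt s\,\tau).
\]
By \eqref{eq:big}, both this quantity and $\|Av\|$ are $o(\|v\|_1/\sqrt s)$. The vector $\beta_0+v$ is feasible, so (F4) and \eqref{eq:maurey} give
\[
G(v)-G(\delta)\le h(\beta_0+v)-h(\hb)\le h_\infty(v-\delta)\le\{1-\epsilon+o(1)\}\,\ell\|v\|_1 .
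\]
It follows that $G(\delta)\ge\epsilon\ell s\tau$. On the other hand, \eqref{eq:off} gives
\[
G(\delta)\le\|\zeta\|\sqrt{R_*}+R_*=O_P(R_*)=o_P(\ell s\tau).
\]
Therefore $P\{\Loss(\hb)>R_*\}\to1$.

\medskip\noindent\textbf{Bias, when $\Lambda\ge(1-\epsilon)\sqrt s\,\ell$:}
Put $\Lambda'=(1-2\epsilon)\sqrt s\,\ell$. The cone $\{u:h_\infty(u)>\Lambda'\|Au\|\}$ is open and contains a nonzero vector with at most $s$ nonzero entries. So it contains a vector $u$ with $\|u\|_0=s$ and $\|Au\|=1$. Let $S=\supp(u)$, and let $\mathcal V$ be the orthogonal complement of $Au$ in the span of $\{a_j:j\in S\}$. Its dimension is $s-1$.

Draw $\beta_0=tu+\nu$, where $\nu$ is supported on $S$ and $A\nu$ is standard Gaussian on $\mathcal V$, independent of $z$. Choose $M$ with $P(\|\nu\|>M)\le1/n$. Then choose $t$ so large that $t|u_j|>M+2\tau+\sqrt{R_*}$ for all $j\in S$, and
\begin{equation}\label{eq:slope}
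h(x+tu)-h(x)>t\Lambda'\quad\text{whenever }\|x\|\le M+\sqrt{R_*}.
\end{equation}
Such a $t$ exists by compactness. Indeed, by (F4) the open sets of $x$ on which this inequality holds increase with $t$ and cover $\R^p$.

Suppose that $\|\nu\|\le M$, so that $\beta_0\in\Theta$, and that $\|\delta\|^2\le R_*$. Then $|\hb_j|>\tau$ on $S$, so $\hb-\varrho u$ is feasible for small $\varrho>0$. Convexity and \eqref{eq:slope} with $x=\nu+\delta$ give $h(\hb)-h(\hb-\varrho u)\ge\varrho\Lambda'$. Dividing $Q(\hb-\varrho u)-Q(\hb)\ge0$ by $\varrho$ and letting $\varrho\to0$ yields $(z-A\delta)\tr Au\ge\Lambda'$. Since $z\tr Au=O_P(n^{-1/2})$ and $s\to\infty$,
\[
\{(Au)\tr A\delta\}^2\ge\Lambda'^2-2\Lambda'|z\tr Au|=\Lambda'^2-o_P(R_*).
\]
Given $y$, the vector $A\nu$ is Gaussian on $\mathcal V$ with covariance $(n+1)^{-1}$ times the identity. By (F2), the squared norm of the projection of $A\delta$ onto $\mathcal V$ is stochastically at least $\chi^2_{s-1}/(n+1)$. Adding the two orthogonal components, we find that with probability tending to one,
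\[
\Loss(\hb)>R_*\quad\text{or}\quad \|A\delta\|^2\ge(1-2\epsilon)^2s\ell^2+s/n-o(R_*).
\]
This probability is an average over $\nu$, so it also tends to one along some deterministic sequence $\beta_0\in\Theta$. Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

By \eqref{eq:cap}, the vector in Lemma~\ref{lem:fit} lies in $\cT_{\tau,K-s}$. Lemma~\ref{lem:red} gives the result with $c_*=\theta_*^2$. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

Since $\Delta\to\infty$, we have $\|\zeta\|=o_P(\sqrt s\,\lambda_*)$. We work on the event that $\cE$ holds, that $\|\zeta\|\le\theta_*\sqrt s\,\lambda_*/20$, and that the vector $v$ of Lemma~\ref{lem:fit} exists. This event does not depend on $\psi$, and its probability tends to one. Suppose that some minimizer has
\[
\Loss(\hb)\le R:=\theta_*^2s\lambda_*^2/(64B^2),
\]
and put $\lambda=\psi(17\tau)/(17\tau)$.

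As $R=o(s\tau^2)$, at least $s/2$ indices $j\in S$ have $|\hb_j|\ge17\tau$. Such a coordinate can be moved slightly toward zero, and the left derivative of $\psi$ there is at least $\lambda$. Optimality therefore gives $|a_j\tr(z-A\delta)|\ge\lambda$ at these indices. Hence $\lambda\sqrt{s/2}\le\|\zeta\|+B\sqrt R$, which implies $\lambda\le\theta_*\lambda_*/4$. By convexity,
\[
h(v)\le\lambda\|v\|_1\le G(v)/4 .
\]

Now compare $\hb$ with the feasible vector $\hb_S+v$. Since $\psi\ge0$,
\[
0\le G(\delta)-G(\delta_S)-G(v)+(A\delta_S)\tr Av+h(v).
\]
By \eqref{eq:off}, $G(\delta)-G(\delta_S)\le(\lambda_0/\tau)R+B^2R/2\le B^2R$. Also
\[
(A\delta_S)\tr Av\le2\|A\delta_S\|^2+\|Av\|^2/8\le2B^2R+G(v)/4 .
\]
Thus $G(v)\le6B^2R=O(s\lambda_*^2)$. But \eqref{eq:big} gives $G(v)\ge2\theta_*s\tau\lambda_*$, which is a contradiction since $\lambda_*=o(\tau)$. \qed

\subsection{Lemma~\ref{lem:gauss} and its proof}

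Fix a sequence of integers $k_1$ with $s=o(k_1)$ and $k_1\log p=o(n)$.

\begin{lemma}[Gaussian designs]\label{lem:gauss}
Assume Conditions \ref{c1}--\ref{c3} and let $X$ be a Gaussian design. Each of the following holds with probability tending to one.
\begin{itemize}
\item[\emph{(a)}] $\|Ax\|=\{1+o(1)\}\|x\|$ uniformly over $\|x\|_0\le k_1$. Moreover, uniformly over all $x\in\R^p$ and all $S$ of size $s$,
\begin{equation}\label{eq:RE}
\|x_S\|_1\le3\sqrt s\,\|Ax\|+o(1)\|x_{S^c}\|_1 .
\end{equation}
\item[\emph{(b)}] For fixed $0<\vartheta'<\vartheta$, we have $\|Ax\|\ge T^{-\vartheta}\|x\|$ whenever $\|x\|_0\le2\vartheta'k_*$.
\item[\emph{(c)}] For fixed $\epsilon\in(0,1)$ and a given $S$ of size $s$, there is a vector $v$ vanishing on $S$, with nonzero entries in $[\tau,(1+\epsilon)\tau]$, such that $\|v\|_0\le(1+\epsilon)k_*$ and $G(v)\ge1/2-\epsilon$.
\end{itemize}
\end{lemma}

Part (c) uses a second moment calculation of the kind used for sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014). We strengthen it by concentration, following the method of Frieze (1990).

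\begin{proof}
Write $A=\Gamma D^{-1}$, where $\Gamma$ has independent $N(0,1/n)$ entries and $D$ is the diagonal matrix of its column norms. Since $\log p=o(n)$, we have $\max_j|D_{jj}-1|=o_P(1)$.

\medskip\noindent\textbf{Part (a):}
The first statement follows from (F3) and a union bound. Split $x$ into blocks $x^{(1)},x^{(2)},\dots$ of $k_1$ entries, in decreasing order of magnitude. Then $\sum_{i\ge2}\|x^{(i)}\|\le\|x\|_1/\sqrt{k_1}$, and so
\[
\|x_S\|\le\|x^{(1)}\|\le2\|Ax^{(1)}\|\le2\|Ax\|+4\|x\|_1/\sqrt{k_1}.
\]
Multiplying by $\sqrt s$ and using $s=o(k_1)$ gives \eqref{eq:RE}.

\medskip\noindent\textbf{Part (b):}
Let $k=\lfloor2\vartheta'k_*\rfloor$ and $c_n=T^{-\vartheta}$. Since $\log(en/k)=o(L)$,
\[
\log\binom pk\le\{1+o(1)\}kL=\{\vartheta'+o(1)\}\,n\log T .
\]
By (F3), all $n\times k$ submatrices of $\Gamma$ have operator norm at most $\log T$ with probability tending to one. The unit sphere of $\R^k$ has a net of mesh $c_n/\log T$ with at most $(3c_n^{-1}\log T)^k=e^{o(n\log T)}$ points, because $k=o(n)$. For a fixed unit vector $x$, the lower tail of $\chi^2_n$ gives
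\[
P(\|\Gamma x\|\le3c_n)\le(3\sqrt e\,c_n)^n=e^{-\{\vartheta-o(1)\}n\log T}.
\]
A union bound over supports and net points shows that, with probability tending to one, $\|\Gamma x\|\ge2c_n\|x\|$ whenever $\|x\|_0\le k$. This proves (b).

\medskip\noindent\textbf{Part (c):}
Condition on $z$ with $\|z\|\le2$. Put
\[
k=\lfloor(1+\epsilon)k_*\rfloor,\qquad N=\lceil p/n\rceil,\qquad \tau'=(1+\epsilon/2)\tau,\qquad \omega^2=k\tau'^2\asymp T\log T .
\]
Since $k=o(n)$, we can choose $k$ disjoint blocks of $N$ indices in $S^c$. For each set $J$ consisting of one index from each block, let $U_J=\tau'\sum_{j\in J}\Gamma_j$, where $\Gamma_j$ is the $j$th column. Then $U_J\sim N(0,n^{-1}\omega^2I_n)$.

Let $Z$ count the sets $J$ with $\|U_J-z\|\le\epsilon/2$, and let $\pi_0$ be the probability of this event for one $J$. The ball in question contains a cube of side $\epsilon/\sqrt n$, and its points have norm at most $3$. Bounding the density from below gives
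\[
\log(1/\pi_0)\le n\log\omega+O(n)=\{1+o(1)\}k_*L .
\]

Suppose $|J\cap J'|=i$ and $\alpha=i/k\le1-\epsilon/3$. At points $x,x'$ of the ball, the joint density of $(U_J,U_{J'})$ divided by the product of the marginal densities is
\[
(1-\alpha^2)^{-n/2}\exp\Big[\frac{n\{2\alpha x\tr x'-\alpha^2(\|x\|^2+\|x'\|^2)\}}{2\omega^2(1-\alpha^2)}\Big]
\le(1-\alpha^2)^{-n/2}e^{9n\alpha/\omega^2}\le e^{Cn\alpha}.
\]
Since $n/k=o(L)$, this is at most $e^{iL/2}$. For larger $\alpha$ we bound the joint probability by $\pi_0$. The overlap of two independent uniform choices of $J$ is binomial with parameters $k$ and $1/N$. Hence
\[
\frac{EZ^2}{(EZ)^2}\le\Big(1+\frac{e^{L/2}}N\Big)^k+\frac{2^kN^{-(1-\epsilon/3)k}}{\pi_0}\le\exp(ke^{-L/2})+1,
\]
where we used $(1-\epsilon/3)(1+\epsilon)\ge1+\epsilon/3$. By the Cauchy--Schwarz inequality, $F=\min_J\|U_J-z\|$ satisfies
\[
P(F\le\epsilon/2)=P(Z>0)\ge\tfrac12\exp(-ke^{-L/2}).
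\]

The variable $F$ is an $\omega n^{-1/2}$-Lipschitz function of $\sqrt n\,\Gamma$. The lower tail bound in (F1) therefore forces
\[
EF\le\epsilon/2+\omega\{2(\log2+ke^{-L/2})/n\}^{1/2}=\epsilon/2+o(1),
\]
because $\omega^2=O(L\log L)=o(n)$ and $k\le n$. The upper tail bound then gives $P(F\le\epsilon)\to1$, uniformly in $\|z\|\le2$. For a minimizing $J$, set $v_j=\tau'D_{jj}$ on $J$ and $v_j=0$ elsewhere. Then $Av=U_J$, and with probability tending to one $G(v)\ge(\|z\|^2-\epsilon^2)/2\ge1/2-\epsilon$.
\end{proof}

\subsection{Lemma~\ref{lem:exp} and its proof}

Consider the penalty $h=h_{q,\lambda}$ in \eqref{eq:Lq}. Let $f=\|\delta_{S^c}\|_0$, and define $b\in\R^p$ by
\[
b_j=q\,\sgn(\beta_{0,j})|\beta_{0,j}/\tau|^{q-1}\ \text{ for }j\in S,\qquad b_j=0\ \text{ otherwise}.
\]

\begin{lemma}[Sparse global minimizers]\label{lem:exp}
Assume Conditions \ref{c1}--\ref{c3}, and let $X$ be a Gaussian design, $K\ge s$ and $\beta_0\in\Theta$. If $q\ne1$, assume $\|\beta_0\|_\infty\le B\tau$. Fix $\epsilon\in(0,1)$ and $C_0>0$.
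\begin{itemize}
\item[\emph{(a)}] With probability tending to one, all global minimizers have $f\le s$ in each of three cases:
\emph{(i)} $q=1$ and $(1+\epsilon)\lambda_*\le\lambda\le C_0\lambda_0$;
\emph{(ii)} $q\ne1$ and $\lambda=(1+\epsilon)\lambda_*$;
\emph{(iii)} $\lambda=0$ and $K\le(1-\epsilon)k_*$.
\item[\emph{(b)}] Uniformly over $0\le\lambda\le C_0\lambda_0$ and over global minimizers with $f\le s$,
\[
\|\delta\|^2=\{1+o_P(1)\}(s/n+\lambda^2\|b\|^2),\qquad Q(\hb)-Q(\beta_0)\ge-o_P(1).
\]
\end{itemize}
Conditionally on a design satisfying Lemma~\ref{lem:gauss}(a) and (b), with $\vartheta'$ and $\vartheta$ depending only on $\epsilon$, these statements hold uniformly in $\beta_0$.
\end{lemma}

\begin{proof}
We work on $\cE$, with a design satisfying Lemma~\ref{lem:gauss}(a) and (b).

\medskip\noindent\textbf{Part (a):}
Let $x=\|A\delta\|$ and $x_0=\|P_{S\cup\supp(\hb)}z\|$. Then
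\[
x_0^2\le\min\{1+o(1),\,2(s+f)\lambda_0^2\},\qquad h(\hb)-h(\beta_0)\le G(\delta)\le x_0x-x^2/2 .
\]
In case (i), $h(\hb)-h(\beta_0)\ge\lambda(\|\delta_{S^c}\|_1-\|\delta_S\|_1)$, so \eqref{eq:RE} gives
\[
\{1-o(1)\}\lambda\tau f+x^2/2\le(x_0+3\lambda\sqrt s)\,x .
\]
In case (ii), $h(\hb)\ge\lambda\tau f$ and $h(\beta_0)\le B^qs\tau\lambda=o(s\lambda_0^2)$, so
\[
\lambda\tau f+x^2/2\le x_0x+o(s\lambda_0^2).
\]
Recall that $s\lambda_0^2\to0$. In both cases we obtain $\lambda\tau f\le1/2+o(1)$, and hence $f\le\{1+o(1)\}k_*/(1+\epsilon)$. We also obtain $x^2\le C(s+f)\lambda_0^2$. In case (iii), $f\le(1-\epsilon)k_*$ and $x\le2x_0$, which gives the same bound on $x$.

In all three cases $s+f\le2\vartheta'k_*$ for a constant $\vartheta'<1/2$. Choose $\vartheta\in(\vartheta',1/2)$. By Lemma~\ref{lem:gauss}(b) and \eqref{eq:scales},
\[
T^{-2\vartheta}\tau^2f\le x^2\le C(s+f)\tau^2/T .
\]
Since $T^{1-2\vartheta}\to\infty$, this gives $f=o(s)$.

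\medskip\noindent\textbf{Part (b):}
For all $w\in\R^p$,
\begin{equation}\label{eq:taylor}
h(\beta_0+w)-h(\beta_0)\ge\lambda b\tr w-C(\lambda/\tau)\|w\|^2 .
\end{equation}
For $q\ge1$ this follows from convexity. For $q<1$, use Taylor's theorem at the indices $j\in S$ with $|w_j|\le\tau$. At the other indices, use the nonnegativity of the penalty and $|\beta_{0,j}|\le B\tau$. If $w$ is supported on $S$ and $\|w\|_\infty\le\tau$, Taylor's theorem also gives the reverse of \eqref{eq:taylor}, with $+C$ in place of $-C$.

Let $\delta^\circ=\zeta-\lambda b$. Since $\|\delta^\circ\|_\infty=O(\lambda_0)=o(\tau)$, the vector $\beta_0+\delta^\circ$ is feasible. The two expansions, \eqref{eq:off} and Lemma~\ref{lem:gauss}(a) give
\[
\{\tfrac12-o(1)\}\|\delta\|^2-\delta\tr\delta^\circ\le Q(\hb)-Q(\beta_0)\le Q(\beta_0+\delta^\circ)-Q(\beta_0)\le\{-\tfrac12+o(1)\}\|\delta^\circ\|^2 .
\]
Hence $\|\delta-\delta^\circ\|^2=o(\|\delta\|^2+\|\delta^\circ\|^2)$, and so $\|\delta\|=\{1+o(1)\}\|\delta^\circ\|$.

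By Lemma~\ref{lem:gauss}(a), $\|\zeta\|^2=\{1+o_P(1)\}s/n$ and $b\tr\zeta=O_P(\|b\|/\sqrt n)$. Moreover
\[
2\lambda\|b\|/\sqrt n\le s^{-1/2}(s/n+\lambda^2\|b\|^2),
\]
so the cross term in $\|\delta^\circ\|^2$ is negligible. This proves the first statement. The second follows from $Q(\hb)-Q(\beta_0)\ge-\|\delta\|\|\delta^\circ\|=-O_P(s\lambda_0^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

By Lemma~\ref{lem:gauss}(a), we may assume that $\kappa_{1/2}>4s$.

\medskip\noindent\textbf{Lower bound:}
Fix $\theta\in(0,1)$ and a set $S_0$ of $s$ indices, and apply Lemma~\ref{lem:gauss}(c) with a small $\epsilon'<\epsilon_0$. The resulting vector lies in $\cT_{\tau,K-s}$ because $s=o(k_*)$, and it satisfies
\[
\frac{G(v)}{\|v\|_1}\ge\frac{1-2\epsilon'}{(1+\epsilon')^2}\,\lambda_*\ge\theta\lambda_* .
\]
By Markov's inequality, the conditional probability given $X$ that such a vector exists tends to one, outside a set of designs of vanishing probability. Lemma~\ref{lem:red}, with $\theta$ close to one, gives the bound for $\Loss(\hb)$. If $\|\delta\|^2\le R_*$, then $\|\delta\|_0\le2s$, and so $\Loss(\hb)=\{1+o(1)\}\|\delta\|^2$. The bound therefore holds for the estimation loss alone.

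\medskip\noindent\textbf{Lasso:}
A minimizer exists because $Q$ is continuous and coercive and $\cT_{\tau,K}$ is closed. Apply Lemma~\ref{lem:exp} in case (i), where $\|b\|^2=s$. Lemma~\ref{lem:gauss}(a) transfers the result to the prediction loss.

\medskip\noindent\textbf{Critical model size:}
By Lemma~\ref{lem:gauss}(b), $Q$ is coercive on $\cT_{\tau,K}$, so a minimizer exists. By case (iii) of Lemma~\ref{lem:exp}(a), with probability tending to one every minimizer lies in $\cT_{\tau,\min(K,2s)}$. Proposition~\ref{prop:oracle}(a) with $c=1/2$ identifies it as $\hb^*$. \qed

\subsection{Proof of Theorem~\ref{thm:Lq}}

The claimed value is $R=s/n+\lambda_*^2\|b\|^2$, which is of the same order as $R_*$. The upper bound follows from Lemma~\ref{lem:exp} with $\lambda=(1+\epsilon)\lambda_*$, since $\epsilon$ is arbitrary.

For the lower bound, consider any $\lambda\ge0$ and any global minimizer with $\|\delta\|^2\le R$. Since $R=o(s\tau^2)$, we have $f\le s$, and at least $s/2$ indices $j\in S$ satisfy $|\delta_j|<\tau$. The threshold is not binding at these indices, so
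\[
|a_j\tr(z-A\delta)|=q\lambda|\hb_j/\tau|^{q-1}\ge\lambda/C .
\]
By Lemma~\ref{lem:gauss}(a) and \eqref{eq:scales}, $\lambda\sqrt s\le C(\|\zeta\|+\sqrt R)=o_P(\sqrt s\,\lambda_0)$. Thus Lemma~\ref{lem:exp}(b) applies.

Now let $v$ be given by Lemma~\ref{lem:gauss}(c) with a small $\epsilon<\epsilon_0$. Since $\beta_0+v$ is feasible,
\[
-o_P(1)\le Q(\hb)-Q(\beta_0)\le h(v)-G(v)\le(1+\epsilon)^{q+1}\lambda\tau k_*-\tfrac12+\epsilon .
\]
Hence $\lambda\ge\{1-C\epsilon-o_P(1)\}\lambda_*$, where $C$ depends only on $q$. Lemma~\ref{lem:exp}(b) then gives $\|\delta\|^2\ge\{1-2C\epsilon-o_P(1)\}R$. All bounds are uniform over $\lambda$ and the choice of minimizer, and $\epsilon$ is arbitrary. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
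\item Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\item Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138, 33--73.
\item Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50, 170--196.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Fan, Y. and Lv, J. (2013). Asymptotic equivalence of regularization methods in thresholded parameter space. \emph{J. Amer. Statist. Assoc.} 108, 1044--1061. arXiv:1605.03310.
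\item Frank, I. E. and Friedman, J. H. (1993). A statistical view of some chemometrics regression tools. \emph{Technometrics} 35, 109--135.
\item Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Math.} 81, 171--175.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.
\item Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
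\item Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. \emph{J. Roy. Statist. Soc. Ser. B} 58, 267--288.
\item Tillmann, A. M. and Pfetsch, M. E. (2014). The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. \emph{IEEE Trans. Inform. Theory} 60, 1248--1259.
\item Venkataramanan, R., Joseph, A. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: performance under minimum-distance encoding. \emph{IEEE Trans. Inform. Theory} 60, 3254--3264.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 894--942.
\item Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.} 27, 576--593.
\item Zheng, Z., Fan, Y. and Lv, J. (2014). High dimensional thresholded regression and shrinkage effect. \emph{J. Roy. Statist. Soc. Ser. B} 76, 627--649.
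\end{list}}

\end{document}
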